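\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin = 3 cm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\one}{\mathbf{1}}

\title{Probability Matching under Selection:\\ Lower Bounds for Data-independent Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how closely the posterior quantiles of a selected parameter can match confidence limits when the prior may depend on the selection rule and the sample size, but not on the data. First, we show that for a normal mean under any log-concave selection function no such prior improves on the worst-case matching error of the selective Jeffreys prior by more than a universal constant factor. This finite-sample bound extends to continuous one-parameter exponential families under a uniform exponential moment condition, on which the constant then depends, and it is false without a condition of this kind. Second, for log-concave selection based on a fraction $\gamma$ of a normal sample, we find the smallest attainable error up to $o(\gamma^2)$ as $\gamma\to 0$, and show that the Jeffreys prior attains it. Under threshold selection the best error is of order $\gamma^2$, or $\gamma^{3/2}$ if the prior may not depend on the sample size.
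\end{abstract}

\section{Introduction}

When a parameter is analysed only because the data made it look interesting, error assessments have to take this into account. Suppose that, on observing $Y = y$, we report inference for $\theta$ with probability $p(y)$, and let $S$ be the event that we do. The conditional approach \citep{fithian} works with the distribution of $Y$ given $S$. Its Bayesian counterpart \citep{yekutieli} combines the likelihood of this selective distribution with a prior.

\cite{RY20} proposed to choose the prior so that posterior quantiles are approximate confidence limits given selection. For a normal mean they compared three options. The uniform prior is systematically miscalibrated under one-sided truncation. A certain data-dependent prior matches exactly. The Jeffreys prior of the selective model depends on the selection rule and the sample size but not on the data, and it was nearly exact in their numerical work. They left its theoretical properties open. In this work we ask how much of its remaining error could be removed by a better data-independent prior.

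Existing theory deals with two limiting versions of this question. \cite{lindley} showed that a continuous one-parameter exponential family admits an exactly matching prior only if it is essentially normal or gamma; that prior is then the Jeffreys prior \citep{VM15, VM18}. This does not say how close one can get in other families. \cite{welchpeers} showed that, among fixed smooth priors in a regular one-parameter model, only the Jeffreys prior matches to order $n^{-1}$, and that it matches to higher order precisely when the skewness of the score is constant; see \citet[Theorem 2.5.1]{datta}, and \cite{fraser} for a discussion of the discrepancy that remains. These expansions require an asymptotically normal model, which selection typically destroys. For selection models, \cite{RY23} proved that a fixed regular prior behaves asymptotically like the uniform one and so inherits its miscalibration. None of these results gives a quantitative lower bound for priors that are tailored to the model and the sample size, and which may be rough or discrete. Such priors can be effective: \cite{muller} showed that, under mild conditions, one of them gives frequentist coverage to a credible set of a single prescribed level.

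We give lower bounds that hold for all data-independent priors when matching is required at all levels. Section \ref{SEC: error} defines the matching error. Section \ref{SEC: lower} contains the main result, a stability version of Lindley's theorem: under an exponential moment condition, if some prior has error $\varepsilon$, then the Jeffreys prior has error at most a constant times $\varepsilon$. The constant is universal over log-concave selection functions. An example shows that the moment condition cannot be dropped. In Section \ref{SEC: split} we consider data splitting, where the lower bound can be found with its sharp constant as the fraction of data used for selection tends to zero. In Section \ref{SEC: expfam} we deduce that, under threshold selection in continuous exponential families, no sequence of data-independent priors has vanishing worst-case error. The longer proofs are in the Appendix.

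\section{Matching error and confidence distributions} \label{SEC: error}

From now on, probabilities and expectations are conditional on selection unless stated otherwise. We assume that, after reduction by sufficiency, $Y$ is real and has Lebesgue density
\begin{equation} \label{EQ: model}
f(y\mid S;\theta) = \exp\{\theta y - K(\theta)\}\, q(y), \quad K(\theta) = \log\int e^{\theta y} q(y)\dd y, \quad \theta\in\Theta,
\end{equation}
where $\Theta$ is the interior of $\{\theta\colon K(\theta)<\infty\}$, assumed non-empty. If $Y\sim N(\theta,1)$ before selection, then $q = \phi p$ and $\Theta = \R$, where $\phi$ and $\Phi$ denote the standard normal density and distribution function. We write $\mu = K'$ and $\sigma^2 = K''$ for the selective mean and variance, $\rho_j = K^{(j)}/\sigma^j$ for the standardised cumulants, and $I$ for the interior of the convex hull of the support of $Y$.

By a \textit{prior} we mean any non-zero measure $\pi$ on $\Theta$, not depending on $y$, whose posterior is almost surely proper. Since $m(y) = \int\exp\{\theta y - K(\theta)\}\,\pi(\mathrm{d}\theta)$ is convex, the posterior is then defined for all $y\in I$. We denote its distribution function by $\Pi(\theta\vert y)$ and its quantile function by $\Pi^{-1}(\alpha\vert y)$. The selective Jeffreys prior is $\pi_J(\mathrm{d}\theta) = \sigma(\theta)\dd\theta$, with posterior $\Pi_J$. The \textit{matching error} of $\pi$ over an open interval $W\subseteq\Theta$ is
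\begin{equation*}
\Err(\pi; W) = \sup_{\theta\in W}\,\sup_{0<\alpha<1}\big|\PP_\theta\{\theta\le\Pi^{-1}(\alpha\vert Y)\} - \alpha\big| .
\end{equation*}
We put $\Err(\pi) = \Err(\pi;\Theta)$, and $\Err^* = \inf_\pi\Err(\pi)$, the infimum being over all priors.

The matching error is the distance between the posterior and the confidence distribution $H(\theta;y) = \PP_\theta(Y\ge y)$:
\begin{equation} \label{EQ: distance}
\Err(\pi; W) = \sup_{\theta\in W}\,\sup_{y\in I}|\Pi(\theta\vert y) - H(\theta;y)| .
\end{equation}
To verify this, fix $\theta$ and let $T(y) = \Pi(\theta-\vert y)$, which is non-increasing in $y$ because the likelihood ratio is monotone. The event $\{\theta\le\Pi^{-1}(\alpha\vert Y)\}$ lies between $\{T(Y)<\alpha\}$ and $\{T(Y)\le\alpha\}$, so the supremum over $\alpha$ is the Kolmogorov distance $d$ between the law of $T(Y)$ and the uniform law. For $y\in I$,
\begin{equation*}
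T(y) - d\le\PP_\theta\{T(Y)<T(y)\}\le H(\theta;y)\le\PP_\theta\{T(Y)\le T(y)\}\le T(y) + d .
\end{equation*}
Conversely, $d\le\sup_y|T(y) - H(\theta;y)|$, because $H(\theta;Y)$ is uniform. As $H$ is continuous in $\theta$, the left limit makes no difference once the supremum over $W$ is taken, and \eqref{EQ: distance} follows.

\section{Lower bounds for data-independent priors} \label{SEC: lower}

For $\kappa>0$, we say that condition $A(\kappa)$ holds at $\theta$ if
\begin{equation*}
\E_\theta\exp\left\{\frac{|Y - \mu(\theta)|}{\kappa\,\sigma(\theta)}\right\}\le 2 .
\end{equation*}
In that case $\Theta$ contains the interval $W(\theta) = \{\theta'\colon \kappa\sigma(\theta)|\theta' - \theta|<1\}$. A standardised variable $Z$ with a log-concave density satisfies $\PP(|Z|>t)\le e^{1-t}$ for $t\ge 1$ \citep[Section 5]{lovasz}, and hence $\E\, e^{|Z|/4}\le 4e^{1/4}/3<2$. Thus $A(4)$ holds at every $\theta$ whenever $q$ is log-concave. This covers a normal mean selected by truncation to an interval or a half-line, with or without data splitting or log-concave additive randomisation.

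\begin{theorem} \label{THM: main}
For every $\kappa>0$ there is a $c(\kappa)>0$ such that, if model \eqref{EQ: model} satisfies $A(\kappa)$ at every $\theta\in\Theta$, then the Jeffreys posterior is proper and every prior $\pi$ satisfies
\begin{equation*}
\Err(\pi)\ge c(\kappa)\,\Err(\pi_J).
\end{equation*}
In particular, for a normal mean with known variance, one constant serves for all log-concave selection functions and all sample sizes.
\end{theorem}

Theorem \ref{THM: main} compares priors within each model separately. However small the error of the Jeffreys prior is for a given selection rule, a fixed proportion of it is unavoidable. The proof, in Appendix \ref{APP: main}, rests on the following local result, proved in Appendix \ref{APP: local}. By a \textit{test function} we mean a compactly supported, piecewise continuously differentiable function $g$, possibly with jumps, and we write $V(g)$ for its total variation.

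\begin{proposition} \label{PROP: local}
There are constants $C,\eta,\varepsilon_0>0$, depending only on $\kappa$, with the following properties. Suppose that $A(\kappa)$ holds at $\theta_0$, let $\pi$ be a prior, and let $\varepsilon = \Err\{\pi; W(\theta_0)\}$.
\begin{enumerate}
\item[(i)] We have $|\rho_4(\theta_0) - \frac32\rho_3(\theta_0)^2|\le C\varepsilon$.
\item[(ii)] If $\varepsilon\le\varepsilon_0$, there is a $\lambda>0$ such that
\begin{equation*}
\left|\lambda\int g\dd\pi - \int g\dd\pi_J\right|\le C\varepsilon V(g)
\end{equation*}
for every test function $g$ supported in $\{\theta\colon \sigma(\theta_0)|\theta - \theta_0|\le\eta\}$.
\end{enumerate}
\end{proposition}

The quantity in (i) equals $\rho_3'(\theta_0)/\sigma(\theta_0)$. So the constant-skewness condition of \cite{welchpeers}, which arises from an asymptotic expansion, also governs a finite-sample lower bound for arbitrary priors. Part (ii) says that a well-calibrated prior is necessarily close to a multiple of the Jeffreys prior on each short interval.

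The idea of the proof is easiest to see when matching is exact. Let $v(\theta,y) = e^{K(\theta) - \theta y}\,\partial H(\theta;y)/\partial\theta$. As a function of $\theta$, this is proportional to the data-dependent prior of \cite{RY20}. As a function of $y$, it solves
\begin{equation} \label{EQ: ode}
\frac{\partial v}{\partial y} + \theta v = \{\mu(\theta) - y\}\, q(y).
\end{equation}
Exact matching with a prior density $\pi(\theta)$ means that $v(\theta,y) = \pi(\theta)/m(y)$. After division by $\pi(\theta)$, the left side of \eqref{EQ: ode} is then affine in $\theta$, and so are $1/\pi$ and $\mu/\pi$. Hence $\mu$ is a ratio of affine functions and $\sigma^2 = \mu'\propto\pi^2$. For approximate matching we control only distribution functions, and the error cannot be differentiated. The work lies in carrying out each step against test functions without losing any power or logarithm of $\varepsilon$.

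Some condition such as $A(\kappa)$ is needed, as the next result shows. The construction is in Appendix \ref{APP: gamma}.

\begin{proposition} \label{PROP: gamma}
For every $\varepsilon>0$ there are a shape $\nu>0$ and a selection function $p$ such that, if $Y$ is gamma distributed with shape $\nu$ and rate $-\theta$ before selection, the prior $\mathrm{d}\theta/|\theta|$ has matching error less than $\varepsilon$, while $\Err(\pi_J)>1 - \varepsilon$.
\end{proposition}

Here $\mathrm{d}\theta/|\theta|$ is the Jeffreys prior of the model without selection. In this example, therefore, adjusting the prior for selection turns an almost exact analysis into one with nearly the largest possible error.

\subsection{Selection based on a fraction of the data} \label{SEC: split}

Let $Y_1\sim N(\theta,n_1^{-1})$ and $Y_2\sim N(\theta,n_2^{-1})$ be the means of two independent batches before selection, and put $n = n_1 + n_2$ and $\gamma = n_1/n$. Suppose that $\theta$ is selected with probability $p_1(X)$, where $X = n_1^{1/2}Y_1$, and let
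\begin{equation*}
k(\xi) = \log\int\phi(x - \xi)\,p_1(x)\dd x .
\end{equation*}
On multiplying $\theta$ and the overall mean by $n^{1/2}$, we obtain model \eqref{EQ: model} with
\begin{equation} \label{EQ: splitK}
K(\theta) = \theta^2/2 + k(\gamma^{1/2}\theta).
\end{equation}
Thus $\Err^*$, $\Err(\pi_J)$ and the error of the uniform prior $\pi_U$ depend only on $\gamma$ and $p_1$. Writing $\xi$ for the mean of $X$ before selection, we assume that
\begin{equation} \label{EQ: condB}
\sup_{\xi\in\R}\E_\xi\exp\{\beta|X - \E_\xi X|\}<\infty\quad\text{for some }\beta>0 .
\end{equation}
Since $1 + k''$ and $k^{(j)}$, $j\ge 3$, are selective cumulants of $X$, each of them is then bounded. Condition \eqref{EQ: condB} holds if the selection probability is bounded away from zero, as it is for two-sided truncation. It also holds if $p_1$ is log-concave, because $k$ is then concave and $X$ is log-concave with variance at most one.

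\begin{theorem} \label{THM: sharp}
Let $p_1$ be fixed and satisfy \eqref{EQ: condB}. As $\gamma\to 0$,
\begin{align*}
\Err(\pi_U) &= \frac{\phi(0)}{2}\sup_\xi|k'''(\xi)|\;\gamma^{3/2} + o(\gamma^{3/2}),\\
\Err(\pi_J) &= \frac{\phi(1)}{12}\sup_\xi|k^{(4)}(\xi)|\;\gamma^2 + o(\gamma^2),\\
\Err^* &= \frac{\phi(1)}{12}\sup_\xi|k^{(4)}(\xi)|\;\gamma^2 + o(\gamma^2).
\end{align*}
\end{theorem}

The first two statements come from expansions of a classical type. The third is a lower bound over all priors, and shows that $\Err^*/\Err(\pi_J)\to 1$ unless $k^{(4)}$ vanishes identically. The proof is in Appendix \ref{APP: sharp}.

The main example of \cite{RY20} is the threshold rule $Y_1>t$. After a translation it corresponds to $k = \log\Phi$, whose $j$th derivative we denote by $h_j$. Numerically, $\sup|h_3|\approx 0.30$ and $\sup|h_4|\approx 0.19$, so the leading terms are about $0.06\gamma^{3/2}$ and $0.004\gamma^2$. For this rule the orders of magnitude hold for all $\gamma$, including $\gamma = 1$, where there is no second batch. We can also quantify the cost of refusing to let the prior depend on the sample size.

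\begin{proposition} \label{PROP: threshold}
There are universal constants $c,C>0$ such that the following hold for the normal model with selection rule $Y_1>t$, for all $t\in\R$, $n_1\ge 1$ and $n_2\ge 0$.
\begin{enumerate}
\item[(i)] We have $c\gamma^2\le\Err^*\le\Err(\pi_J)\le C\gamma^2$.
\item[(ii)] A prior that is used for both designs $(n_1,n_2)$ and $(4n_1,4n_2)$ has matching error at least $c\gamma^{3/2}$ in one of them. The uniform prior has error at most $C\gamma^{3/2}$ in both.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{APP: threshold}. Up to constants, then, each of the three priors described in the Introduction is the best of its kind for threshold selection. The attainable error is of order $\gamma^{3/2}$ if the prior is free of the sample size, of order $\gamma^2$ if it may depend on the design, and zero if it may depend on the data.

\begin{example}
\textit{Increasing selection functions}. Under one-sided truncation, the upper credible limits of the uniform prior cover less often than their nominal level \citep[Proposition 1]{RY20}. On the basis of simulations, it was suggested there that the same is true for every increasing selection function. This is not so. Take $p_1(x) = \{1 + \one(x>0)\}/2$, which satisfies \eqref{EQ: condB} and induces an increasing selection function of the overall mean. For $k = \log\{(1 + \Phi)/2\}$, the function $k''$ is not identically zero and tends to zero at $\pm\infty$, so $k'''(\xi)<0$ for some $\xi$. Let $\theta = \gamma^{-1/2}\xi$ on the scale of \eqref{EQ: splitK}. For small $\gamma$, expansion \eqref{EQ: expU} in Appendix \ref{APP: sharp} gives $\Pi_U(\theta\vert y)<1/2$ when $y$ is the median of $Y$. Hence $\PP_\theta\{\theta\le\Pi_U^{-1}(1/2\vert Y)\}>1/2$.
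\end{example}

\subsection{Large samples from exponential families} \label{SEC: expfam}

Proposition \ref{PROP: local} needs a moment bound at only one parameter value, so it transfers easily to non-normal data.

\begin{proposition} \label{PROP: expfam}
Let $X_1,\ldots,X_n$ be a random sample from a one-parameter natural exponential family with Lebesgue densities and an open parameter space containing $\theta_0$. Suppose that selection occurs when the average of $X_1,\ldots,X_{n_1}$ exceeds the non-selective mean of $X_1$ at $\theta_0$, and that $n_1/n\to\gamma\in(0,1]$. There is a $D>0$ such that, with $W_n = (\theta_0 - Dn^{-1/2},\theta_0 + Dn^{-1/2})$, every sequence of priors satisfies
\begin{equation*}
\liminf_{n\to\infty}\Err(\pi_n;W_n)\ge c\gamma^2,
\end{equation*}
where $c>0$ is a universal constant.
\end{proposition}

This is also proved in Appendix \ref{APP: threshold}. It shows that the asymptotic miscalibration of fixed priors found by \cite{RY23} cannot, for threshold selection, be eliminated by letting the prior vary with $n$.

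\section{Discussion}

For a normal mean under log-concave selection, a search for a better data-independent prior than the selective Jeffreys prior can gain at most a constant factor in worst-case matching error. When a small fraction of the data is used for selection, it gains nothing at order $\gamma^2$. A larger improvement requires dependence on the data.

Our results have three limitations. The constant in Theorem \ref{THM: main} has not been evaluated, and the proof would give a poor value, so the exact minimax error under pure truncation remains unknown. The error is additive and is maximised over all levels, so the bounds do not concern relative errors in the far tails or calibration at a single level. Finally, we have treated only continuous models without nuisance parameters.

\vspace{1cm}
\noindent{\LARGE\textbf{Appendix}}

\appendix

\section{Proof of Proposition \ref{PROP: local}} \label{APP: local}

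In this appendix and the next, all constants, including those implied by $O(\cdot)$, depend only on $\kappa$. Condition $A(\kappa)$ bounds $\rho_3(\theta_0)$ and $\rho_4(\theta_0)$, so (i) is trivial when $\varepsilon>\varepsilon_0$. We therefore assume that $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ as small as needed.

We \textit{standardise at} $\theta_0$, that is, we replace $Y$ by $\{Y - \mu(\theta_0)\}/\sigma(\theta_0)$ and $\theta$ by $\sigma(\theta_0)(\theta - \theta_0)$. This preserves the form of the model, the matching error, the measure $\pi_J$ and the $\rho_j$. We may then take $q$ to be a probability density with mean $0$ and variance $1$, and we write $\E$ for expectation under $q$. The function $M(s) = \E\, e^{sY}$ is analytic and bounded by $2$ on the complex disc $|s|<1/\kappa$.

\paragraph{Step 1: bounds on $v$.} Differentiating $H$ under the integral sign gives
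\begin{equation} \label{EQ: v}
v(\theta,y) = \int_y^\infty\{x - \mu(\theta)\}e^{\theta(x-y)}q(x)\dd x = \int_{-\infty}^y\{\mu(\theta) - x\}e^{\theta(x-y)}q(x)\dd x .
\end{equation}
Thus $v$ vanishes for $y\notin I$, is locally absolutely continuous in $y$, and satisfies \eqref{EQ: ode} almost everywhere. Put $v_0(\theta) = v(\theta,0)$ and $a = 1/v_0$. By H\"older's inequality, $v_0(0) = \E|Y|/2\ge(\E Y^4)^{-1/2}/2\ge c$. By $A(\kappa)$, the derivatives of $K$ and $v_0$ of any fixed order are bounded on a fixed neighbourhood of $0$. We can therefore fix $\delta = \delta(\kappa)\le 1/(8\kappa)$ such that $|M(s)|\ge 1/2$ for complex $|s|\le 4\delta$, and such that on $[-4\delta,4\delta]$ we have $1/2\le\sigma\le 2$ and $c\le v_0\le C$, with $K$, $\mu$, $\sigma'$ and $v_0'$ bounded. Using the first integral in \eqref{EQ: v} for $y\ge 0$ and the second for $y\le 0$, we get
\begin{equation} \label{EQ: vtail}
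|v(\theta,y)|\le e^{-4\delta|y|}\,\E\big[|Y - \mu(\theta)|e^{4\delta|Y|}\big]\le Ce^{-4\delta|y|},\quad|\theta|\le 4\delta .
\end{equation}
All test functions below are supported in $[-4\delta,4\delta]$. Integrals involving $g$ are with respect to $\mathrm{d}\theta$ unless another measure is shown.

\paragraph{Step 2: approximate factorisation.} Let $b = 1/m$ on $I$ and $b = 0$ elsewhere, and scale $\pi$ so that $b(0) = 1$. For $y\in I$, identity \eqref{EQ: distance} and integration by parts show that the integrals of a test function $g$ with respect to $\Pi(\cdot\vert y)$ and $H(\cdot\,;y)$ differ by at most $\varepsilon V(g)$. Apply this to $g(\theta)e^{K(\theta) - \theta y}$, and let $\omega_g(y)$ be the maximum of $e^{-\theta y}$ over the support of $g$. We obtain
\begin{equation} \label{EQ: weak}
\int g(\theta)v(\theta,y)\dd\theta = b(y)\int g\dd\pi + O\{\varepsilon V(g)\omega_g(y)\}.
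\end{equation}
This also holds for $y\notin I$, where both main terms vanish. At $y = 0$ it reads
\begin{equation} \label{EQ: weak0}
\int g\dd\pi = \int gv_0 + O\{\varepsilon V(g)\}.
\end{equation}
In particular, $[\delta,2\delta]$ and $[-2\delta,-\delta]$ each have prior mass at least $c$. Taking their indicators in \eqref{EQ: weak}, for $y\ge 0$ and $y\le 0$ respectively, and using \eqref{EQ: vtail}, we find that
\begin{equation} \label{EQ: btail}
0\le b(y)\le Ce^{-\delta|y|}.
\end{equation}
Define $U_g(y) = \int g(\theta)a(\theta)v(\theta,y)\dd\theta$. Applying \eqref{EQ: weak} and \eqref{EQ: weak0} to $ga$, and using \eqref{EQ: btail}, gives
\begin{equation} \label{EQ: U}
U_g(y) = b(y)\int g + O\big[\varepsilon V(g)\{\omega_g(y) + e^{-\delta|y|}\}\big].
\end{equation}

\paragraph{Step 3: a weak form of \eqref{EQ: ode}.} Write $\theta g$ for the function $\theta\mapsto\theta g(\theta)$. By \eqref{EQ: ode},
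\begin{equation*}
U_g'(y) + U_{\theta g}(y) = q(y)\left(\int ga\mu - y\int ga\right).
\end{equation*}
Let $\psi$ be locally Lipschitz with $|\psi(y)| + |\psi'(y)|\le Ce^{\delta|y|/2}$, and suppose that
\begin{equation} \label{EQ: compat}
\omega_g(y)\le Ce^{-\delta|y|}\quad\text{on the support of }\psi .
\end{equation}
Multiply by $\psi$ and integrate by parts; there are no boundary terms, by \eqref{EQ: vtail}. The left side becomes $\int(\psi U_{\theta g} - \psi'U_g)\dd y$, into which we substitute \eqref{EQ: U}. The error terms are integrable by \eqref{EQ: compat}, and so
\begin{equation} \label{EQ: key}
\E[\psi(Y)]\int ga\mu - \E[Y\psi(Y)]\int ga = \int b\psi\dd y\int\theta g - \int b\psi'\dd y\int g + O\{\varepsilon V(g)\}.
\end{equation}
By linearity, this holds for complex-valued $g$ and $\psi$ as well.

\paragraph{Step 4: $a$ and $a\mu$ are nearly affine.} Let $\chi_R$ equal $1$ on $[-R,R]$, vanish outside $[-R-1,R+1]$, and be linear in between. For $\psi(y) = \chi_R(y)$ and $\psi(y) = y\chi_R(y)$, the vectors $(\E[\psi(Y)],\E[Y\psi(Y)])$ are within $1/4$ of $(1,0)$ and $(0,1)$ respectively, provided that $R = R(\kappa)$ is large enough. For these two choices of $\psi$, condition \eqref{EQ: compat} holds for every $g$. We can thus solve the two equations \eqref{EQ: key} for $\int ga$ and $\int ga\mu$. Each is a linear combination of $\int g$ and $\int\theta g$, up to $O\{\varepsilon V(g)\}$, with coefficients that do not depend on $g$ and are bounded by \eqref{EQ: btail}. In other words, there are affine functions $\ell_1$ and $\ell_2$, with bounded real coefficients, such that for all $g$
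\begin{equation} \label{EQ: affine}
\int ga = \int g\ell_1 + O\{\varepsilon V(g)\},\qquad\int ga\mu = \int g\ell_2 + O\{\varepsilon V(g)\}.
\end{equation}
Taking the indicators of $\pm[\delta,2\delta]$ shows that $\ell_1(\pm 3\delta/2)\ge c$. Hence $c\le\ell_1\le C$ on $[-\delta,\delta]$.

\paragraph{Step 5: a pointwise bound.} Fix a complex $s$ with $|s|\le\delta/2$. Choose test functions $g_+$ and $g_-$, supported in $[\delta,2\delta]$ and $[-2\delta,-\delta]$, such that
\begin{equation*}
\int g_\pm = 1,\qquad\int\theta g_\pm = s,\qquad V(g_\pm)\le C .
\end{equation*}
A linear combination of the indicators of the two halves of each interval will do. Then $\int g_\pm\ell_i = \ell_i(s)$. Let $\chi$ be $0$ on $(-\infty,-1]$, $1$ on $[1,\infty)$ and linear in between, and put $\psi_+(y) = e^{sy}\chi(y)$ and $\psi_-(y) = e^{sy}\{1 - \chi(y)\}$. The pairs $(g_+,\psi_+)$ and $(g_-,\psi_-)$ both satisfy \eqref{EQ: compat}. By \eqref{EQ: key} and \eqref{EQ: affine},
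\begin{equation*}
\ell_2(s)\E[\psi_\pm(Y)] - \ell_1(s)\E[Y\psi_\pm(Y)] = \int b\,(s\psi_\pm - \psi_\pm')\dd y + O(\varepsilon).
\end{equation*}
When the two equations are added, the terms involving $b$ cancel, because $\psi_+ + \psi_- = e^{sy}$. Therefore $\ell_2(s)M(s) - \ell_1(s)M'(s) = O(\varepsilon)$. As $\mu = M'/M$, the analytic function $\ell_2 - \ell_1\mu$ is $O(\varepsilon)$ on the disc $|s|\le\delta/2$. By Cauchy's estimates, the ratio $u = \ell_2/\ell_1$ satisfies
\begin{equation} \label{EQ: mobius}
\mu^{(j)} = u^{(j)} + O(\varepsilon)\quad\text{on }[-\delta/4,\delta/4],\quad j = 0,1,2,3 .
\end{equation}

\paragraph{Step 6: conclusion.} A ratio of affine functions satisfies $u'u''' = \frac32(u'')^2$. Since $\mu'(0) = 1$, $\mu''(0) = \rho_3$ and $\mu'''(0) = \rho_4$, part (i) follows from \eqref{EQ: mobius}.

Next, $u' = D/\ell_1^2$ for a constant $D$, so $\sigma^2\ell_1^2 = D + O(\varepsilon)$ on $[-\delta/4,\delta/4]$. It follows that $c\le D\le C$ and $\sigma\ell_1 = D^{1/2} + O(\varepsilon)$ on this interval. If $g$ is supported there, we apply \eqref{EQ: affine} to $g\sigma v_0$ and then use \eqref{EQ: weak0}. With an error $O\{\varepsilon V(g)\}$ at each approximation,
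\begin{equation*}
\int g\sigma = \int(g\sigma v_0)a\approx\int g\sigma v_0\ell_1\approx D^{1/2}\int gv_0\approx D^{1/2}\int g\dd\pi .
\end{equation*}
This proves (ii) with $\eta = \delta/4$. \qed

\section{Proof of Theorem \ref{THM: main}} \label{APP: main}

Since $W(\theta)\subseteq\Theta$, we have $\sigma(\theta)\ge 1/(\kappa|\theta - \theta^*|)$ for any finite endpoint $\theta^*$ of $\Theta$. Hence $|\mu|\to\infty$ at such an endpoint, so the family is steep and $\mu(\Theta) = I$ \citep[Theorem 9.2]{BN}. Fix $y\in I$, let $\mu(\hat\theta) = y$, and use the coordinate
\begin{equation*}
r(\theta) = \int_{\hat\theta}^\theta\sigma(\tilde\theta)\dd\tilde\theta ,
\end{equation*}
in which $\pi_J$ is Lebesgue measure. By Step 1 above, $\sigma\ge\sigma(\theta_0)/2$ on the interval in Proposition \ref{PROP: local}(ii). That interval therefore extends at least $h = \eta/2$ on each side of $r(\theta_0)$. As this is true for every $\theta_0$, the map $r$ is onto $\R$.

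Let $L(r) = \exp\{(\theta - \hat\theta)y - K(\theta) + K(\hat\theta)\}$ be the relative likelihood, which is unimodal with $L(0) = 1$. Regarding $\mu$ and $\sigma$ as functions of $r$, we have $\mathrm{d}\mu/\mathrm{d}r = \sigma$ and $|\mathrm{d}\log\sigma/\mathrm{d}r| = |\rho_3|/2\le C$. Consequently
\begin{equation*}
-\frac{\mathrm{d}}{\mathrm{d}r}\log L(r) = \frac{\mu(r) - y}{\sigma(r)} = \int_0^r\frac{\sigma(\tilde r)}{\sigma(r)}\dd\tilde r
\end{equation*}
has the sign of $r$, and its absolute value is at most $C$ for $|r|\le 1$ and at least $c$ for $|r|\ge 1$. Thus
\begin{equation} \label{EQ: L}
L(r)\le Ce^{-c|r|},\qquad\int L(r)\dd r\ge c .
\end{equation}
In particular, the Jeffreys posterior is proper.

Let $\varepsilon = \Err(\pi)$. Since $\Err(\pi_J)\le 1$, we may assume that $\varepsilon$ is smaller than a constant of our choice. By Proposition \ref{PROP: local}(ii), for each integer $j$ there is a $c_j>0$ such that
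\begin{equation*}
\int g\dd\pi = c_j\left[\int g\dd r + O\{\varepsilon V(g)\}\right]
\end{equation*}
whenever $g$ is supported in $[(j-1)h,(j+1)h]$. The indicator of $[jh,(j+1)h]$ is admissible for both $j$ and $j+1$, so $c_{j+1}/c_j = 1 + O(\varepsilon)$. If we scale $\pi$ to make $c_0 = 1$, then $|c_j - 1|\le C\varepsilon|j|e^{C\varepsilon|j|}$.

Fix $r_0\in(-\infty,\infty]$ and put $g_j(r) = \max(1 - |r/h - j|,0)L(r)\one(r\le r_0)$. These functions sum to $L(r)\one(r\le r_0)$. By \eqref{EQ: L} and unimodality, both $\int g_j\dd r$ and $V(g_j)$ are at most $Ce^{-c|j|}$. Summing over $j$, for small $\varepsilon$ we obtain
\begin{equation*}
\left|\int_{r\le r_0}L\dd\pi - \int_{r\le r_0}L\dd r\right|\le C\varepsilon\sum_j(1 + |j|)e^{(C\varepsilon - c)|j|}\le C\varepsilon .
\end{equation*}
The case $r_0 = \infty$ compares the normalising constants, and that of $\pi_J$ is at least $c$ by \eqref{EQ: L}. Hence $|\Pi(\theta\vert y) - \Pi_J(\theta\vert y)|\le C\varepsilon$ for all $\theta\in\Theta$ and $y\in I$. By \eqref{EQ: distance}, $\Err(\pi_J)\le(C + 1)\varepsilon$. \qed

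\section{Proof of Proposition \ref{PROP: gamma}} \label{APP: gamma}

Let $G\ge 2$ and $0<\nu<1$. We shall let $\nu\to 0$ with $G$ fixed, and then take $G$ large. Define
\begin{equation*}
w(x) = \one(x<0) + G\sum_{j=0}^\infty\one(jG\le x<jG + 1),\qquad p(y) = w(\log y)/G .
\end{equation*}
Then $0\le p\le 1$, $\Theta = (-\infty,0)$ and $I = (0,\infty)$. Put $\tau = -\log(-\theta)$, so that $\mathrm{d}\tau = \mathrm{d}\theta/|\theta|$. Before selection, $\log Y - \tau$ has density $f_\nu(x) = \exp(\nu x - e^x)/\Gamma(\nu)$, which is unimodal and bounded by $1/\Gamma(\nu)\le 2\nu$. Since $|\int_0^x(w - 1)|\le G$ for all $x$, integration by parts gives
\begin{equation*}
\int_{x_0}^\infty f_\nu(x - \tau)w(x)\dd x = \int_{x_0}^\infty f_\nu(x - \tau)\dd x + O(\nu G),
\end{equation*}
uniformly in $\tau$ and $x_0\in[-\infty,\infty)$. So the selection probability is $\{1 + O(\nu G)\}/G$, and $H$ is within $O(\nu G)$ of its non-selective counterpart. The posterior distribution function under the prior $\mathrm{d}\tau$ is then also within $O(\nu G)$ of its non-selective counterpart. Without selection we have a location model, in which the two functions coincide. By \eqref{EQ: distance}, the prior $\mathrm{d}\theta/|\theta|$ has error $O(\nu G)$.

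The density of $\pi_J$ with respect to $\mathrm{d}\tau$ is the selective standard deviation of $e^{-\tau}Y$. As $\nu\to 0$, uniformly in $\tau$, this variable has mean $O(\nu G)$ and second moment $\nu\{B(\tau) + o(1)\}$, where
\begin{equation*}
B(\tau) = \int\exp\{2(x - \tau) - e^{x-\tau}\}\,w(x)\dd x\le G .
\end{equation*}
Up to a constant factor, the density is therefore $B(\tau)^{1/2} + o(1)$, uniformly in $\tau$. As $\tau\to-\infty$, $B(\tau)\to 1$. As $\tau\to\infty$, $B(\tau) - B^*(\tau)\to 0$, where
\begin{equation*}
B^*(\tau) = G\sum_{j\in\mathbb{Z}}B_0(\tau - jG),\qquad B_0(\tau) = \int_0^1\exp\{2(x - \tau) - e^{x-\tau}\}\dd x .
\end{equation*}
Let $b_G>0$ be the mean of $(B^*)^{1/2}$ over a period. The square root is subadditive, so $b_G\le G^{-1/2}\int B_0^{1/2}\dd\tau$, which tends to $0$ as $G\to\infty$.

Now put $s = \nu\tau$ and take $y = e^{u/\nu}$ for a fixed $u<0$. As a function of $s$, the selective likelihood is proportional to $\exp\{u - s - e^{(u-s)/\nu}\}\{1 + O(\nu G)\}$, which converges in $L^1$ to $e^{u-s}\one(s>u)$. The bounded functions $B(s/\nu)^{1/2}$ converge to $\one(s<0) + b_G\one(s>0)$ when integrated against any $L^1$ function. At $\theta = -1$, that is, $s = 0$, we conclude that
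\begin{equation*}
\Pi_J(-1\vert y)\to\frac{1 - e^u}{1 - e^u + b_Ge^u},\qquad H(-1;y)\to 1 - e^u .
\end{equation*}
Choose $u$ so that $1 - e^u = b_G^{1/2}$. The two limits then differ by at least $1 - 2b_G^{1/2}$. Taking $G$ large and then $\nu$ small completes the proof. \qed

\section{Proof of Theorem \ref{THM: sharp}} \label{APP: sharp}

Constants may now depend on $p_1$, and $\gamma$ is small. By \eqref{EQ: splitK} and \eqref{EQ: condB}, uniformly in $\theta$ and for each $j\ge 3$,
\begin{equation} \label{EQ: cumulants}
\sigma^2(\theta) = 1 + O(\gamma),\qquad\rho_j(\theta) = \gamma^{j/2}\{k^{(j)}(\gamma^{1/2}\theta) + O(\gamma)\}.
\end{equation}

\paragraph{Step 1: expansions.} We show that, uniformly in $(\theta,y)\in\R^2$, with $z = \{y - \mu(\theta)\}/\sigma(\theta)$,
\begin{align}
\Pi_J(\theta\vert y) - H(\theta;y) &= \tfrac{1}{12}\rho_4(\theta)\,z\phi(z) + o(\gamma^2), \label{EQ: expJ}\\
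\Pi_U(\theta\vert y) - H(\theta;y) &= \tfrac12\rho_3(\theta)\,\phi(z) + o(\gamma^{3/2}). \label{EQ: expU}
\end{align}
Together with \eqref{EQ: distance} and \eqref{EQ: cumulants}, these give the first two statements of the theorem.

Standardise at $\theta$, so that the observation becomes $z$, and write $\rho_j = \rho_j(\theta)$. For $|u|\le\gamma^{-1/4}$, condition \eqref{EQ: condB} shows that the characteristic function of the standardised variable equals
\begin{equation*}
e^{-u^2/2}\left[1 + \rho_3(iu)^3/6 + \rho_4(iu)^4/24 + O\{\gamma^{5/2}(|u|^5 + u^6)\}\right].
\end{equation*}
For all $u$ its modulus is at most $e^{-u^2/4}$, because the second batch contributes an independent normal term with variance $1 + O(\gamma)$. With $\He_j$ denoting the Hermite polynomials, Fourier inversion gives
\begin{equation} \label{EQ: edgeworth}
H = \Phi(-z) + \phi(z)\{\rho_3\He_2(z)/6 + \rho_4\He_3(z)/24\} + O(\gamma^{5/2}).
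\end{equation}

Now let $u$ denote the standardised parameter. By \eqref{EQ: cumulants}, for all $u$ we have $1/2\le K''(u)\le 2$ and
\begin{align*}
K(u) &= u^2/2 + \rho_3u^3/6 + \rho_4u^4/24 + O(\gamma^{5/2}|u|^5),\\
\log\sigma(u) &= \rho_3u/2 + \rho_4u^2/4 + O\{\gamma^{5/2}(1 + |u|^3)\}.
\end{align*}
Put $\Lambda = \log(1/\gamma)$ and suppose that $|z|\le\Lambda$. On $|u|>10\Lambda$, the unnormalised posterior density $\sigma(u)e^{zu - K(u)}$ is at most $2e^{-u^2/10}$, while its total mass is bounded below. This region thus has posterior probability $o(\gamma^2)$. On $|u|\le 10\Lambda$, the density is proportional to
\begin{equation*}
\phi(u - z)\{1 - Q(u) + o(\gamma^2)\},\qquad Q(u) = \rho_3\He_3(u)/6 + \rho_4\He_4(u)/24 .
\end{equation*}
Hence $\Pi_J = \Phi(-z) - \mathrm{Cov}\{\one(U\le 0),Q(U)\} + o(\gamma^2)$, where $U\sim N(z,1)$. From $\He_j(z + x) = \sum_{i=0}^j\binom{j}{i}z^{j-i}\He_i(x)$ and $\int_{-\infty}^x\He_i\,\phi = -\He_{i-1}(x)\phi(x)$ for $i\ge 1$, we get
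\begin{equation*}
-\mathrm{Cov}\{\one(U\le 0),\He_j(U)\} = \phi(z)\sum_{i=1}^j\binom{j}{i}z^{j-i}\He_{i-1}(-z).
\end{equation*}
The sum equals $1$ for $j = 1$, equals $z^2 - 1 = \He_2(z)$ for $j = 3$, and equals $z^3 - z = \He_3(z) + 2z$ for $j = 4$. Comparison with \eqref{EQ: edgeworth} proves \eqref{EQ: expJ} for $|z|\le\Lambda$. For the uniform prior, $Q(u)$ is replaced by $Q(u) + \rho_3u/2 + o(\gamma^{3/2})$, which proves \eqref{EQ: expU} in the same range.

Finally, at $z = \Lambda$ each of $H$, $\Pi_J$ and $\Pi_U$ is within the relevant remainder of $0$, and at $z = -\Lambda$ it is within that remainder of $1$. All three are monotone in $z$, so the expansions also hold for $|z|>\Lambda$.

\paragraph{Step 2: comparison with an arbitrary prior.} For each $\gamma$, let $\pi$ be a prior with $\varepsilon = \Err(\pi)\le\Err^* + \gamma^3$. By Step 1, $\varepsilon = O(\gamma^2)$, and so $\sup|\Pi - \Pi_J|\le C\gamma^2$. Fix $\xi\in\R$ and $R\ge 1$, standardise at $\gamma^{-1/2}\xi$, and write $(\theta,y)$ for the standardised coordinates. Let $\E_y$ and $\E_y^J$ denote posterior expectation given $y$ under $\pi$ and $\pi_J$, and put
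\begin{equation*}
\Delta_g(y) = \E_y\,g(\theta - y) - \E_y^J\,g(\theta - y).
\end{equation*}
If $g$ has bounded variation, then
\begin{equation} \label{EQ: Delta}
|\Delta_g(y)|\le C\gamma^2V(g),
\end{equation}
where $C$ does not depend on $y$ or $R$. The remaining estimates are uniform in $|y|\le R$, for fixed $R$.

We claim that the two posterior means differ by $O(\gamma^2)$. For any prior, the posterior at $y$ is obtained from the posterior at $y + 1$ by reweighting with $e^{-\theta}$. Hence, with $x = \theta - y$ and $x_+ = \max(x,0)$,
\begin{equation*}
\E_y\,x_+ = \E_{y+1}[x_+e^{-x}]\;\frac{\E_y\one(|x|\le 1)}{\E_{y+1}[e^{-x}\one(|x|\le 1)]} .
\end{equation*}
The three integrands on the right have bounded variation, so each expectation changes by $O(\gamma^2)$ when $\pi$ is replaced by $\pi_J$. The denominator is bounded away from zero, because the Jeffreys posterior at $y$ converges to $N(y,1)$, together with its mean, uniformly on compact sets of $y$. The negative part of $x$ is treated in the same way using $y - 1$, and the claim follows. In particular, $\E_y(\theta - y) = o(1)$.

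\paragraph{Step 3: averaging over $y$.} Let $\iota(x) = \one(|x|\le 1)$ and $\bar\iota = 2\Phi(1) - 1$. Following \cite{stein}, let
\begin{equation*}
g(x) = \frac{1}{\phi(x)}\int_x^\infty\{\iota(t) - \bar\iota\}\phi(t)\dd t,\quad\text{so that}\quad xg(x) - g'(x) = \iota(x) - \bar\iota
\end{equation*}
for $x\ne\pm 1$. This function is odd, bounded and Lipschitz. It has bounded variation, being a multiple of the Mills ratio for $x>1$. For any prior, $\E_y\,g(\theta - y)$ is locally absolutely continuous in $y$, and for almost all $y$ its derivative is the posterior covariance of $g(\theta - y)$ and $\theta$, minus $\E_y\,g'(\theta - y)$. That is,
\begin{equation*}
\frac{\mathrm{d}}{\mathrm{d}y}\E_y\,g(\theta - y) = \E_y\,\iota(\theta - y) - \bar\iota - \E_y\,g(\theta - y)\;\E_y(\theta - y).
\end{equation*}
Subtract the same identity for $\pi_J$. The two products differ by
\begin{equation*}
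\Delta_g(y)\,\E_y(\theta - y) + \E_y^J\,g(\theta - y)\,(\E_y\theta - \E_y^J\theta) = o(\gamma^2),
\end{equation*}
by Step 2 and because $\E_y^J\,g(\theta - y) = o(1)$, as $g$ is odd. Thus $\Delta_g' = \Delta_\iota + o(\gamma^2)$. Integrating and using \eqref{EQ: Delta},
\begin{equation} \label{EQ: average}
\left|\frac{1}{2R}\int_{-R}^R\Delta_\iota(y)\dd y\right|\le\frac{C\gamma^2}{R} + o(\gamma^2).
\end{equation}

On the other hand, at the parameter values $y\pm 1$ we have $z = \mp 1 + o(1)$ and $\rho_4 = \gamma^2k^{(4)}(\xi) + o(\gamma^2)$. By \eqref{EQ: expJ}, the mass of $[y - 1,y + 1]$ under $H(\cdot\,;y)$ minus its mass under $\Pi_J(\cdot\vert y)$ is $\gamma^2k^{(4)}(\xi)\phi(1)/6 + o(\gamma^2)$. Its mass under $\Pi(\cdot\vert y)$ is within $2\varepsilon$ of its mass under $H(\cdot\,;y)$. Therefore
\begin{equation*}
\left|\Delta_\iota(y) - \tfrac16\gamma^2k^{(4)}(\xi)\phi(1)\right|\le 2\varepsilon + o(\gamma^2).
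\end{equation*}
Averaging over $[-R,R]$ and comparing with \eqref{EQ: average} gives
\begin{equation*}
\liminf_{\gamma\to 0}\gamma^{-2}\Err^*\ge\frac{\phi(1)}{12}|k^{(4)}(\xi)| - \frac{C}{R}.
\end{equation*}
Let $R\to\infty$ and take the supremum over $\xi$. Since $\Err^*\le\Err(\pi_J)$, the third statement follows. \qed

\section{Proofs of Propositions \ref{PROP: threshold} and \ref{PROP: expfam}} \label{APP: threshold}

Direct differentiation gives $h_2(0) = -4\phi(0)^2>-2/3$ and $h_3(0) = 2\phi(0)\{8\phi(0)^2 - 1\}>0$. As $h_3(x)\to 0$ when $x\to\infty$, we can fix an $x_0$ with $h_4(x_0)<0$. In model \eqref{EQ: splitK} with $k = \log\Phi$, the selective density is log-concave and $\sigma\le 1$. So $A(4)$ holds everywhere, with strict inequality, and at $\theta = \gamma^{-1/2}x_0$,
\begin{equation} \label{EQ: defect}
\rho_4 - \tfrac32\rho_3^2\le\rho_4\le-\gamma^2|h_4(x_0)| .
\end{equation}

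\paragraph{Proposition \ref{PROP: threshold}.} Both upper bounds follow from Theorem \ref{THM: sharp} when $\gamma$ is small, and are trivial otherwise, since no error exceeds one. The lower bound in (i) follows from \eqref{EQ: defect} and Proposition \ref{PROP: local}(i).

For the lower bound in (ii), use the parameter $u = n^{1/2}(\theta - t)$ in both designs. The two Jeffreys densities are
\begin{equation*}
\sigma_1(u) = \{1 + \gamma h_2(\gamma^{1/2}u)\}^{1/2},\qquad\sigma_2(u) = 2\sigma_1(2u).
\end{equation*}
The derivative of $\log(\sigma_2/\sigma_1)$ is $\gamma^{3/2}\{2F(2u) - F(u)\}$, where $F(u) = h_3(\gamma^{1/2}u)/\{2\sigma_1(u)^2\}$. Now $F$ is jointly continuous in $(\gamma,u)\in[0,1]\times\R$, and $F(0)\ge h_3(0)/2$. Hence there is a universal $\eta'\le\eta/2$ such that, on $[-\eta',\eta']$, both densities are bounded away from zero and $(\sigma_2/\sigma_1)'\ge c\gamma^{3/2}$. The integrals of $\sigma_2/\sigma_1$ over $J_+ = [0,\eta']$ and $J_- = [-\eta',0]$ therefore differ by at least $c\gamma^{3/2}$.

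Suppose that $\pi$ has error at most $\varepsilon$ in both designs, where we may assume that $\varepsilon$ is small. Apply Proposition \ref{PROP: local}(ii) at $u = 0$, in each design, to the test functions $\one(u\in J_\pm)/\sigma_1(u)$. Eliminating their integrals with respect to $\pi$, we find a $\lambda>0$ such that
\begin{equation*}
\int_{J_\pm}\frac{\sigma_2(u)}{\sigma_1(u)}\dd u = \lambda\{\eta' + O(\varepsilon)\} + O(\varepsilon).
\end{equation*}
This forces $\lambda\le C$, so the two integrals differ by $O(\varepsilon)$. Hence $\varepsilon\ge c\gamma^{3/2}$. \qed

\paragraph{Proposition \ref{PROP: expfam}.} The selective model for $\sum_{i=1}^nX_i$ has the form \eqref{EQ: model}. Its set $\Theta$ may be larger than the original parameter space, but a prior on the latter is also a prior on $\Theta$. Let $m_0$ and $s_0^2$ be the non-selective mean and variance of $X_1$ at $\theta_0$, and put $\theta_n = \theta_0 + x_0/(s_0n_1^{1/2})$. Let $T_1$ and $T_2$ be the sums of $(X_i - m_0)/(s_0n^{1/2})$ over the first and second batches.

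Before selection and under $\theta_n$, a Taylor expansion of the cumulant function shows that the moment generating function of $(T_1,T_2)$ converges at every point to that of independent normal variables with variances $\gamma$ and $1 - \gamma$, the first having mean $\gamma^{1/2}x_0$. The selection event is $\{T_1>0\}$, and its probability tends to $\Phi(x_0)>0$. So, given selection, $T_1 + T_2$ converges in law to the variable $Y$ of model \eqref{EQ: splitK} with $k = \log\Phi$ and $\theta = \gamma^{-1/2}x_0$, and each of its exponential moments is bounded for large $n$.

By uniform integrability, $A(4)$ holds at $\theta_n$ for large $n$, and $\rho_3(\theta_n)$ and $\rho_4(\theta_n)$ converge to the values in \eqref{EQ: defect}. Also, $\sigma(\theta_n)$ is of exact order $n^{1/2}$, so $W(\theta_n)\subseteq W_n$ for a suitable $D$ and all large $n$. Proposition \ref{PROP: local}(i) now gives the result. \qed

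\end{document}
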